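# Greedy regularized kernel interpolation of noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized $f$-greedy algorithm builds a sparse kernel model by repeatedly adding the data point of largest residual and refitting on the selected points. If the data are noisy, these points carry the most extreme errors, so it is not clear which function the model approximates. We answer this question for independent, identically distributed, centered noise with finite variance and a regular density. For a universal kernel and a fixed tolerance $t$ below half the range of the noise, the model converges in mean square on the data points to $f+b(t)$, where the constant $b(t)$ solves a scalar equation. This bias vanishes for all such $t$ exactly when the noise is symmetric. We then prove rates for kernels of Sobolev order $\tau$ in dimension $d$, with targets in the native space, well-distributed points and a suitable regularization parameter. If $\tau>3d/2$ and the noise is symmetric and unimodal with all moments finite, the algorithm attains the full-data rate $N^{-\tau/(2\tau+d)}$ while keeping an arbitrarily small fixed fraction of the $N$ points. If $\tau>d/2$, the noise density is comparable to a uniform one on $[-t^*,t^*]$, and the tolerance is $t^*$, it attains $N^{-\tau/(2\tau+d/2)}$ with $o(N)$ points. This is faster than the worst-case rate of every linear method, including regularized interpolation of all the data.

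## 1. Regularized interpolation and noisy data

We want to recover a continuous function $f$ on a compact set $\Omega\subset\mathbb R^d$ from the values
$$y_i=f(x_i)+\varepsilon_i,\qquad 1\le i\le N.$$
The points $x_i\in\Omega$ are deterministic and pairwise distinct, and they may change with $N$. The $\varepsilon_i$ are independent copies of a variable $\varepsilon$ with mean zero, finite variance $\sigma^2$ and density $p$.

Let $K$ be a continuous positive definite kernel on $\Omega$ with native space $\mathcal H$, and let $\lambda>0$. For $I\subset\{1,\dots,N\}$ put
$$J_I(s):=\sum_{i\in I}(y_i-s(x_i))^2+\lambda\|s\|_{\mathcal H}^2,\qquad \|v\|_I^2:=\sum_{i\in I}v(x_i)^2+\lambda\|v\|_{\mathcal H}^2 .$$
We write $\|v\|_*$ when $I$ contains all indices. The regularized interpolant $s_I$ is the minimizer of $J_I$, and $J(I)$ is the minimal value. Since $J_I$ is quadratic, every $g\in\mathcal H$ satisfies
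$$J_I(g)=J(I)+\|g-s_I\|_I^2,\qquad \sum_{i\in I}(y_i-s_I(x_i))\,g(x_i)=\lambda(s_I,g)_{\mathcal H}.\tag{1}$$

The regularized $f$-greedy algorithm of Santin, Wittwar and Haasdonk [15] starts from $I_0=\emptyset$. Given $I_k$ and $s_k:=s_{I_k}$, it computes
$$t_k:=\max_{i\notin I_k}|y_i-s_k(x_i)|$$
and obtains $I_{k+1}$ by adding a maximizing index, say the smallest. We set $t_N:=0$. For a tolerance $t>0$ it stops after $n(t):=\min\{k:t_k\le t\}$ steps and returns
$$I(t):=I_{n(t)},\qquad \hat s_t:=s_{n(t)}.$$

In [15], noise is one of the reasons given for regularizing, and the greedy model is presented as a sparse substitute for the full model $s_N$. The error analysis there concerns the $P$-greedy rule and exact data. This leaves a natural question: *which function does $\hat s_t$ approximate when the data are noisy?* Each selection depends on all the $y_i$, and the fit ignores every point that was not selected. There is therefore no evident reason for the selected errors to average out.

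To our knowledge this question has not been studied. The rates for $f$-greedy interpolation in [18, 14, 9] concern exact data. They control the residual, which under noise does not measure the distance to $f$. A stopping rule for noisy data is developed in [6] for $P$-greedy selection, which does not look at the data values. The greedy regression methods of [3] and the Nyström methods of [13] fit their coefficients to all the data, and the subsets in [8] are built to imitate the full loss. That a subsample can outperform the full sample was shown in [11] for parametric models, with points drawn independently and without access to their labels. Adding the point of largest deviation is classical in the design of experiments [2], where the deviation is between two models.

We show that the limit is determined by the insensitive loss $(r^2-t^2)_+$, although the algorithm only solves least squares problems. This loss also arises when one minimizes an average of the largest squared residuals [7]. The limiting fraction of selected points has the same form as the fraction of support vectors in [16]. Both of those works study exact minimizers. The difficulty here is that the greedy algorithm can never discard a point.

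Section 2 collects deterministic facts. Section 3 identifies the limit and the selected set (Theorem 5). Section 4 proves rates for Sobolev kernels, first for symmetric unimodal noise (Theorem 8) and then for bounded noise with sharp edges (Theorem 9). Section 5 computes the bias in an example.

Throughout, $c$ and $C$ are positive constants independent of $N$. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability as $N\to\infty$.

## 2. The greedy algorithm as a function of the tolerance

Let $A_I$ be the kernel matrix of the points indexed by $I$, and put
$$\gamma(I):=\log\det(\mathrm{Id}+A_I/\lambda).$$
For the full index set we write $A$ and $\gamma$. If $k_i$ represents evaluation at $x_i$ in $(\mathcal H,\|\cdot\|_*)$, then
$$\sum_{i=1}^N\|k_i\|_*^2=\operatorname{tr}\big(A(A+\lambda\,\mathrm{Id})^{-1}\big)\le\gamma.\tag{2}$$

As explained in [15], regularized interpolation corresponds to exact interpolation with $K_\lambda(x,y):=K(x,y)+\lambda\mathbf 1_{\{x=y\}}$. Let $Q_k\ge\sqrt\lambda$ be the power function of $K_\lambda$ for the first $k$ selected points, evaluated at the next one. Put $\ell_k:=\log(Q_k^2/\lambda)\ge0$.

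The $Q_k$ are the diagonal entries of the Cholesky factor, so $\sum_{k<n}\ell_k=\gamma(I_n)$. Moreover, $J(I)=\lambda y_I^T(A_I+\lambda\,\mathrm{Id})^{-1}y_I$ is $\lambda$ times the squared norm of the $K_\lambda$-interpolant, whose Newton coefficients are $\pm t_k/Q_k$. Hence
$$J(I_{k+1})-J(I_k)=t_k^2e^{-\ell_k}\ge u^2(1-\ell_k)\qquad\text{if }0<u\le t_k.\tag{3}$$
The equality is the identity of Zhdanov and Kalnishkan [19].

We follow the algorithm as the tolerance $u$ decreases, using
$$\Phi(u):=J(I(u))-u^2n(u),\qquad \bar t_k:=\min_{j\le k}t_j .$$
Note that $k<n(u)$ if and only if $u<\bar t_k$.

**Proposition 1.** *For arbitrary data the following hold.*

*(i) $\Phi(u)\ge-u^2\gamma(I(u))$ for all $u>0$.*

*(ii) $\Phi$ is right continuous, $\Phi'(u)=-2u\,n(u)$ outside a finite set, and*
$$\sum_{u>0}u^{-2}\big(\Phi(u)-\Phi(u-)\big)_+\le\gamma .$$

*(iii) If $u=\bar t_k>0$, then $\|s_k-\hat s_u\|_{I_k}^2\le u^2\gamma$.*

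*Proof.* For (i), sum (3) over $k<n(u)$.

For (ii), the set $I(u)$ changes only at the values $\bar t_k$. At such a value, (3) gives
$$\Phi(u-)-\Phi(u)=\sum_{k:\,\bar t_k=u}\big(J(I_{k+1})-J(I_k)-u^2\big)\ge-u^2\sum_{k:\,\bar t_k=u}\ell_k .$$

For (iii), the residuals of $\hat s_u$ outside $I(u)$ are at most $u$ in modulus, so $J_{I_k}(\hat s_u)\le J(I(u))+u^2(k-n(u))$. Since $t_j\ge u$ for $j\le k$, (3) gives $J(I_k)\ge J(I(u))+u^2(k-n(u))-u^2\gamma$. Subtract and use (1). ∎

## 3. The limit of the sparse approximant

We make the following assumption on the noise.

**(N)** The density $p$ is positive and locally Lipschitz on an interval $(\alpha,\beta)$, possibly unbounded, and vanishes outside it. For some $\alpha<\alpha_0<\beta_0<\beta$, it is nondecreasing on $(\alpha,\alpha_0]$ and nonincreasing on $[\beta_0,\beta)$.

In particular $p$ is bounded. After centering, (N) covers the uniform, Gaussian, lognormal and asymmetric Laplace laws, as well as finite Gaussian mixtures. We write $t^*:=(\beta-\alpha)/2\in(0,\infty]$.

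### 3.1 The scalar problem

For $u>0$ and $v\in\mathbb R$ define
$$G(u,v):=\mathbb E\big((\varepsilon-v)^2-u^2\big)_+,\qquad \Psi(u,v):=\mathbb E\big[(\varepsilon-v)\mathbf 1_{\{|\varepsilon-v|>u\}}\big]=-\tfrac12\partial_vG(u,v).$$
For $u<t^*$ the function $\Psi(u,\cdot)$ is continuous and decreases strictly from $+\infty$ to $-\infty$. Let $b(u)$ be its zero, which is the unique minimizer of $G(u,\cdot)$. Equivalently,
$$b(u)=\mathbb E\big[\varepsilon\ \big|\ |\varepsilon-b(u)|>u\big].$$
Set $\theta(u):=\mathbb P(|\varepsilon-b(u)|>u)$ and $\Gamma(u):=G(u,b(u))$.

**Proposition 2.** *Assume (N). For $0<u<t^*$ we have $|b(u)|\le u$ and $b(u)\pm u\in(\alpha,\beta)$. With $p_\pm:=p(b(u)\pm u)$, the function $b$ is continuously differentiable and*
$$b'(u)=\frac{u(p_--p_+)}{\theta(u)+up_++up_-}\in(-1,1).\tag{4}$$
*Moreover, $\theta$ is decreasing, and $\Gamma(u)+u^2\theta(u)\to0$ as $u\to t^*$.*

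*Proof.* Since $\mathbb E\varepsilon=0$ and $\Psi(u,b)=0$, we have $-b=\mathbb E[(\varepsilon-b)\mathbf 1_{\{|\varepsilon-b|\le u\}}]$, so $|b|\le u$. Since $\theta(u)>0$ and $\Psi(u,b)=0$, both tails have positive probability, so $b\pm u\in(\alpha,\beta)$.

Thus $\Psi$ is continuously differentiable near $(u,b(u))$. At that point $\partial_v\Psi=-(\theta+up_++up_-)$ and $\partial_u\Psi=u(p_--p_+)$, and the implicit function theorem gives (4). The intervals $[b(u)-u,b(u)+u]$ therefore increase with $u$, and $\theta$ decreases.

If $t^*<\infty$, then $\Gamma(u)\le G(u,(\alpha+\beta)/2)\to0$ and $\theta(u)\le2\|p\|_\infty(t^*-u)$. If $t^*=\infty$, then $\Gamma(u)\le G(u,0)\to0$, and $\Gamma'=-2u\theta$ gives $\frac34u^2\theta(u)\le\Gamma(u/2)$. ∎

To bound the number of selected points from below we count them with a weight. Put
$$q_u(r):=\frac{r^2+2ub'(u)r+u^2}{u},\qquad \psi_u(r):=q_u(r)\mathbf 1_{\{|r|>u\}},\qquad F_u(v):=\mathbb E\,\psi_u(\varepsilon-v).$$
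The weight $q_u$ is positive because $|b'|<1$. Its linear term is chosen so that $F_u$ is stationary at $b(u)$.

**Proposition 3.** *Assume (N) and let $0<t<t^*$. There are $u_1\in(t,t^*)$ and $C$ such that, for all $u\in[t,t^*)$ and $e\in\mathbb R$,*
$$F_u(b(u))-F_u(b(u)+e)\le C\min(e^2,1)\,\mathbf 1_{\{u\le u_1\}} .$$

*Proof.* We have
$$F_u(v)=G(u,v)/u+2u\,\mathbb P(|\varepsilon-v|>u)+2b'(u)\Psi(u,v).$$
Hence $uF_u(b)=\Gamma+2u^2\theta$, and by (4)
$$F_u'(b)=2u(p_--p_+)-2b'(\theta+up_++up_-)=0 .$$

First consider $u$ close to $t^*$. The upper tail contributes to $F_u(v)$ the amount
$$2u(1+b')\,\mathbb P(\varepsilon>v+u)+2(1+b')\,\mathbb E(\varepsilon-v-u)_++u^{-1}\mathbb E(\varepsilon-v-u)_+^2 .$$
This is convex in $v$ where $v+u\ge\beta_0$. The lower tail contributes the analogous expression with $1-b'$, which is convex where $v-u\le\alpha_0$. So $F_u$ is convex on $V_u:=[\beta_0-u,\alpha_0+u]$. For $v\notin V_u$,
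$$uF_u(v)\ge c_0:=\min\big\{\mathbb E(\varepsilon-\beta_0)_+^2,\ \mathbb E(\alpha_0-\varepsilon)_+^2\big\}>0 .$$
By Proposition 2 there is $u_1\in(t,t^*)$ with $uF_u(b)<c_0$ for $u\ge u_1$. For these $u$ the stationary point $b$ lies in $V_u$, and it is a global minimizer of $F_u$.

For $u\in[t,u_1]$, the points $b(u)\pm u$ stay in a compact subset of $(\alpha,\beta)$. Hence there is $\delta>0$ such that $F_u'$ is Lipschitz on $[b-\delta,b+\delta]$, uniformly in $u$. This gives the claim for $|e|\le\delta$. For $|e|>\delta$ it follows from $F_u\ge0$ and $F_u(b)\le C$. ∎

### 3.2 Convergence of the greedy algorithm

We need a uniform law of large numbers that remains valid when $\lambda$ is fixed.

**Proposition 4.** *Assume that $p$ is bounded and that $\lambda=\lambda_N$ is bounded away from zero. Then $\gamma=o(N)$. Moreover, fix $M>0$ and $\beta_1\in\mathbb R$, and let*
$$\mathcal V:=\{s+c_1f+c_2:\ s\in\mathcal H,\ \|s\|_*\le M\sqrt N,\ |c_1|,|c_2|\le M\}.$$
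*If $h(\varepsilon,v)$ is one of $\varepsilon v$, $\ \mathbf 1_{\{\varepsilon>\beta_1\}}\min(v^2,1)$, $\ \mathbf 1_{\{\varepsilon\le v\}}$ and $\mathbf 1_{\{\varepsilon<v\}}$, then*
$$\sup_{v\in\mathcal V}\Big|\sum_{i=1}^N\big(h(\varepsilon_i,v(x_i))-\mathbb E\,h(\varepsilon,v(x_i))\big)\Big|=o_P(N).$$

*Proof.* The set of functions $K(\cdot,x)$, $x\in\Omega$, is compact in $\mathcal H$. Given $\eta>0$, it lies within distance $\eta$ of a subspace of some finite dimension $m$. Thus $A$ is a sum of two positive semidefinite matrices, one of rank at most $m$ and one of trace at most $N\eta^2$. It follows that $\gamma\le m\log(1+CN/\lambda)+N\eta^2/\lambda$, so $\gamma=o(N)$.

By (2), $\mathbb E\|\sum_i\varepsilon_ik_i\|_*^2\le\sigma^2\gamma$. Therefore
$$\mathbb E\sup_{v\in\mathcal V}\Big|\sum_i\varepsilon_iv(x_i)\Big|\le C\big(\sqrt{N\gamma}+\sqrt N\big)=o(N).$$
The same estimate holds with random signs in place of the $\varepsilon_i$. By symmetrization and the contraction principle [5, Chapter 11], the claim then holds for every bounded $h$ that is Lipschitz in $v$, uniformly in $\varepsilon$. Each of the last two indicators lies between two such functions whose expectations differ by at most $2\eta\|p\|_\infty$, where $\eta>0$ is arbitrary. ∎

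We can now identify the limit. The proof compares the greedy path with the ideal path $u\mapsto f+b(u)$ through an energy difference and Gronwall's inequality, in the spirit of uniqueness proofs for rate-independent evolutions [12].

**Theorem 5.** *Assume (N). Let $\mathcal H$ be dense in $C(\Omega)$, let $f\in C(\Omega)$, and let $\lambda=\lambda_N$ satisfy $\inf_N\lambda_N>0$ and $\lambda_N/N\to0$. Then for every $t\in(0,t^*)$, in probability,*
$$\frac1N\sum_{i=1}^N\big(\hat s_t(x_i)-f(x_i)-b(t)\big)^2\to0,\qquad \frac{n(t)}N\to\theta(t).$$
*Moreover, $I(t)$ differs from $\{i:|\varepsilon_i-b(t)|>t\}$ in $o_P(N)$ indices.*

*Proof.* Take $u_1$ from Proposition 3 and fix $T\in(u_1,t^*)$. All $o_P(N)$ terms below are uniform in $u\in[t,T]$. For such $u$ put
$$z_i:=\varepsilon_i-b(u),\qquad e_i:=\hat s_u(x_i)-f(x_i)-b(u),\qquad r_i:=z_i-e_i=y_i-\hat s_u(x_i),$$
and write $I=I(u)$. The stopping rule gives $|r_i|\le u$ for $i\notin I$. Define
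$$L(u):=\sum_{i=1}^N(z_i^2-u^2)_+,\qquad D(u):=L(u)-\Phi(u),$$
$$S(u):=\sum_{i\in I}\big[e_i^2+(u^2-z_i^2)_+\big]+\sum_{i\notin I}(z_i^2-u^2)_+ .$$
We will show that $S(t)=o_P(N)$.

With probability tending to one, $\sum_iy_i^2\le CN$. On this event $J(I)\le J_I(0)\le CN$. Hence $\sum_{i\in I}|r_i|\le CN$ and $\|\hat s_u\|_*^2\le C(1+T^2)N$, so Proposition 4 applies to $\hat s_u$.

By density and $\lambda=o(N)$, we can choose $f_0,\phi\in\mathcal H$, depending on $N$, such that
$$\|f-f_0\|_\infty+\|1-\phi\|_\infty\to0,\qquad \lambda\big(\|f_0\|_{\mathcal H}^2+\|\phi\|_{\mathcal H}^2\big)=o(N).$$

*Step 1: $D$ controls the error.* Apply the first identity in (1) to $g:=f_0+b(u)\phi$. With $\delta_i:=f(x_i)+b(u)-g(x_i)$ it gives
$$J(I)\le\sum_{i\in I}\big[(z_i+\delta_i)^2-(e_i+\delta_i)^2\big]+\lambda\|g\|_{\mathcal H}^2=\sum_{i\in I}(z_i^2-e_i^2)+2\sum_{i\in I}\delta_ir_i+\lambda\|g\|_{\mathcal H}^2 .$$
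The last two terms are $o_P(N)$, so
$$S(u)\le D(u)+o_P(N).\tag{5}$$

Fix $\beta_1\in(b(u_1)+u_1,\beta)$ and let $u\le u_1$. If $\varepsilon_i>\beta_1$, then $z_i-u\ge c$, because $b(u)+u$ is increasing. If also $i\notin I$, then $e_i^2\le(z_i+u)^2\le C(z_i^2-u^2)$. Thus $\sum_{\varepsilon_i>\beta_1}e_i^2\le CS(u)$. Since $\mathbb P(\varepsilon>\beta_1)>0$, Proposition 4 yields
$$\sum_{i=1}^N\min(e_i^2,1)\le CS(u)+o_P(N),\qquad t\le u\le u_1,\tag{6}$$
with $C$ independent of $T$.

*Step 2: a differential inequality.* Outside a finite set of values of $u$,
$$\frac Lu-L'=\sum_{i=1}^N\psi_u(z_i),$$
and by Proposition 1(ii)
$$\frac\Phi u-\Phi'=\frac{J(I)}u+u\,n(u)=\sum_{i\in I}q_u(r_i)+\frac\lambda u\|\hat s_u\|_{\mathcal H}^2-2b'(u)\sum_{i\in I}r_i .$$
The second identity in (1), with $g=\phi$, gives
$$2\Big|\sum_{i\in I}r_i\Big|\le2\lambda\|\hat s_u\|_{\mathcal H}\|\phi\|_{\mathcal H}+o_P(N)\le\frac\lambda u\|\hat s_u\|_{\mathcal H}^2+o_P(N).$$
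The set $I$ contains every $i$ with $|r_i|>u$, and $q_u>0$. Hence $\sum_{i\in I}q_u(r_i)\ge\sum_{i=1}^N\psi_u(r_i)$, and we obtain
$$-u\Big(\frac Du\Big)'\le\sum_{i=1}^N\big[\psi_u(z_i)-\psi_u(r_i)\big]+o_P(N).\tag{7}$$

To replace this sum by its mean, write $\psi_u=q_u-\chi_u$, where
$$\chi_u(r)=q_u(u)\mathbf 1_{\{r\le u\}}-q_u(-u)\mathbf 1_{\{r<-u\}}-\int_{-u}^uq_u'(\xi)\mathbf 1_{\{r\le \xi\}}\,d\xi .$$
This is a combination of indicators with total weight at most $12u$. Also, for fixed $e_i$, the difference $q_u(z_i)-q_u(r_i)$ exceeds its mean by $2\varepsilon_ie_i/u$. By Proposition 4, the sum in (7) therefore equals
$$\sum_{i=1}^N\big[F_u(b(u))-F_u(b(u)+e_i)\big]+o_P(N).$$
Proposition 3 and (6) now give
$$-u\,(D/u)'\le CS(u)\mathbf 1_{\{u\le u_1\}}+o_P(N).\tag{8}$$

*Step 3: integration.* By Proposition 1(i) and the law of large numbers, $D(T)\le N\Gamma(T)+o_P(N)$. By Proposition 1(ii), as $u$ decreases from $T$, the jumps raise $D/u$ by at most $T\gamma=o(N)$ in total. Integrating (8) and using (5), we get
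$$S(u)\le N\Gamma(T)+C\int_u^{u_1}S(\xi)\,d\xi+o_P(N),\qquad t\le u\le u_1,$$
with $C$ independent of $T$. Gronwall's inequality gives $S(t)\le e^{Cu_1}N\Gamma(T)+o_P(N)$. Since $\Gamma(T)\to0$ as $T\to t^*$, we conclude that $S(t)=o_P(N)$.

Now take $u=t$. For $i\notin I$ we have $e_i^2\le2(z_i^2-t^2)_++4t^2$. Hence
$$\sum_ie_i^2\le2S(t)+C\sum_i\min(e_i^2,1)=o_P(N)$$
by (6). Finally, each index in the symmetric difference of $I(t)$ and $\{i:|z_i|>t\}$ contributes at least $|z_i^2-t^2|$ to $S(t)$. For every $\eta>0$ this difference thus has at most $S(t)/\eta+\#\{i:|z_i^2-t^2|\le\eta\}$ elements. Since $\varepsilon$ has a density, it has $o_P(N)$ elements. The limit of $n(t)/N$ follows. ∎

**Corollary 6.** *Under the hypotheses of Theorem 5, $N^{-1}\sum_i(\hat s_t(x_i)-f(x_i))^2\to0$ in probability for every $t\in(0,t^*)$ if and only if $p$ is even.*

*Proof.* The condition is that $b\equiv0$. This holds if $p$ is even. Conversely, if $b\equiv0$, then Proposition 2 gives $(\alpha,\beta)=(-t^*,t^*)$, and (4) gives $p(u)=p(-u)$ on this interval. ∎

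The full model needs no symmetry. Indeed, with $f_0$ as in the proof of Theorem 5, (1) and (2) give
$$\|s_N-f_0\|_*\le\Big\|\sum_i\varepsilon_ik_i\Big\|_*+\sqrt N\|f-f_0\|_\infty+\sqrt\lambda\|f_0\|_{\mathcal H}=o_P(\sqrt N).$$
So $b(t)$ is also the limiting difference between the sparse and the full model.

## 4. Convergence rates for Sobolev kernels

In this section we assume the following.

**(S)** The set $\Omega$ is the closure of a bounded Lipschitz domain, and $\mathcal H$ is norm equivalent to $W_2^\tau(\Omega)$ with $\tau>d/2$. The target $f$ belongs to $\mathcal H$. The fill distance $h$ of $x_1,\dots,x_N$ satisfies $h\le CN^{-1/d}$.

Put $a:=d/(2\tau)<1$. We use three classical facts.

- The unit ball of $\mathcal H$ has an $\eta$-net in the uniform norm with at most $\exp(C\eta^{-2a})$ elements [4].
- For small $h$, the sampling inequality $\|v\|_{L_2}^2\le C\big(h^d\sum_iv(x_i)^2+h^{2\tau}\|v\|_{\mathcal H}^2\big)$ holds [1].
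- The Gagliardo–Nirenberg inequality gives $\|v\|_\infty\le C\|v\|_{L_2}^{1-a}\|v\|_{\mathcal H}^a$.

The first fact and a comparison of volumes bound the $j$-th eigenvalue of $A_I$ by $C|I|j^{-1/a}$. Summing over $j$ gives the first of the following estimates, and the other two facts give the rest. For $\lambda\ge1$ and large $N$,
$$\gamma(I)\le C\Big(\frac{|I|}\lambda\Big)^a,\qquad N\|v\|_{L_2}^2\le C\|v\|_*^2,\qquad \|v\|_\infty^2\le\frac CN\Big(\frac N\lambda\Big)^a\|v\|_*^2.\tag{9}$$

From now on $e_u:=\hat s_u-f$ and $r_i:=\varepsilon_i-e_u(x_i)$. For every $u>0$ define
$$R(u):=\sum_{i=1}^N(\varepsilon_i^2-u^2)_+-\Phi(u)+\lambda\|f\|_{\mathcal H}^2 .$$
By (1) with $g=f$,
$$R(u)=\|e_u\|_{I(u)}^2+\sum_{i\in I(u)}(u^2-\varepsilon_i^2)_++\sum_{i\notin I(u)}(\varepsilon_i^2-u^2)_+ .\tag{10}$$
By Proposition 1(ii), as $u$ decreases from any level $T$, the jumps raise $R$ by at most $T^2\gamma$ in total.

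### 4.1 The case of symmetric noise

For $u>0$ and $v\in\mathcal H$ let
$$n^+(u,v):=\#\{i:|\varepsilon_i-v(x_i)|>u\ge|\varepsilon_i|\},\qquad n^-(u,v):=\#\{i:|\varepsilon_i|>u\ge|\varepsilon_i-v(x_i)|\}.$$
The next estimate is a chaining bound that does not involve the algorithm. It is proved in the Appendix.

**Proposition 7.** *Assume (S) with $\tau>3d/2$, and let $\lambda\asymp N^{d/(2\tau+d)}$. Let $p$ be bounded, even, and nonincreasing on $[0,\infty)$. For every $C_0$ there is $C$ such that, with probability tending to one,*
$$n^-(u,v)-n^+(u,v)\le C\,(N^{3/4}\lambda)^{1/2}$$
*for all $0<u\le N$ and $v\in\mathcal H$ with $\lambda\|v\|_{\mathcal H}^2\le\sqrt N$ and $n^+(u,v)\le C_0N^{3/4}$.*

Integrating this bound gives only a suboptimal rate. To improve it, we use that a point selected slightly too early would have been selected anyway at a slightly smaller tolerance.

**Theorem 8.** *Assume (N), and (S) with $\tau>3d/2$. Let $p$ be even and nonincreasing on $[0,\infty)$, with all moments finite, and let $\lambda\asymp N^{d/(2\tau+d)}$. Then for every $t\in(0,t^*)$,*
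$$\|\hat s_t-f\|_{L_2(\Omega)}=O_P\big(N^{-\tau/(2\tau+d)}\big),$$
*and $n(t)/N\to\mathbb P(|\varepsilon|>t)$ in probability.*

*Proof.* The second claim is part of Theorem 5. For the first, by (9) it suffices to show that $\|e_t\|_*^2=O_P(\lambda)$. Here $(N/\lambda)^a\asymp\lambda$, so
$$\gamma\le C\lambda,\qquad \|v\|_\infty^2\le C(\lambda/N)\|v\|_*^2 .\tag{11}$$
Define $\kappa>0$ by $d/(2\tau+d)=\frac14-8\kappa$, and put
$$T:=N^\kappa,\qquad Z:=N^{1/2-2\kappa},\qquad w(u):=\#\{i\in I(u):|r_i|\le u\}.$$

*Step 1: a preliminary bound.* We have $n(u)=\#\{i:|r_i|>u\}+w(u)$. Hence, outside a finite set,
$$-R'(u)=2u\big(n^-(u,e_u)-n^+(u,e_u)-w(u)\big).$$
Suppose that $u\in[t,T]$ and $R(u)\le\sqrt N$. Then $\lambda\|e_u\|_{\mathcal H}^2\le\sqrt N$. The indices counted by $n^+(u,e_u)$ belong to $I(u)$, so (10) gives, with $\eta:=N^{-1/4}$,
$$n^+(u,e_u)\le\#\{i:u-\eta\le|\varepsilon_i|\le u\}+\frac{R(u)}{t\eta}\le C_0N^{3/4}.$$
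The last inequality holds for all these $u$ with probability tending to one, because the empirical distribution function of the $\varepsilon_i$ has uniform error $O_P(N^{-1/2})$. By Proposition 7,
$$-R'(u)\le2u\big(CN^{1/2-4\kappa}-w(u)\big)\qquad\text{whenever }R(u)\le\sqrt N.\tag{12}$$

Since all moments are finite, $\max_i|\varepsilon_i|\le T$ with probability tending to one. Then $R(T)\le CT^2\lambda$ by Proposition 1(i). If $R\le\sqrt N$ on $(u,T]$, integration of (12) shows that $R(u)$ and $R(u-)$ are at most
$$CT^2\lambda+CT^2N^{1/2-4\kappa}+T^2\gamma\le CZ,$$
which is less than $\sqrt N$ for large $N$. So $R$ cannot cross $\sqrt N$ as $u$ decreases. We conclude that $R\le CZ$ on $[t,T]$, and that (12) holds there.

*Step 2: two auxiliary estimates.* Fix $t<u_1<u_0<t^*$. Let $B:=\{i:|\varepsilon_i|>u_0\}$ and $\pi:=\mathbb P(|\varepsilon|>u_0)>0$. On $(\mathcal H,\|\cdot\|_*)$, the operator $\sum_i(\mathbf 1_{\{i\in B\}}-\pi)\,k_i\otimes k_i$ has expected squared Hilbert–Schmidt norm at most
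$$\sum_i\|k_i\|_*^4\le C\lambda^2/N\to0.$$
Thus, with probability tending to one, $\|v\|_B^2\ge\frac\pi2\|v\|_*^2$ for all $v\in\mathcal H$.

By (10) and Step 1, $|B\setminus I(u_1)|\le CZ$. By (11) these indices contribute at most $C(Z\lambda/N)\|v\|_*^2=o(1)\|v\|_*^2$ to $\|v\|_B^2$. Therefore
$$\|v\|_*^2\le C\|v\|_I^2\qquad\text{for all }v\in\mathcal H\text{ and }I\supset I(u_1).\tag{13}$$

Next, condition on the $|\varepsilon_i|$ and order them decreasingly. Their signs are independent and symmetric, so Doob's inequality and (2) give
$$\mathbb E\sup_{u>0}\Big\|\sum_{|\varepsilon_i|>u}\varepsilon_ik_i\Big\|_*^2\le4\sigma^2\gamma.$$
Hence, with probability as close to one as we wish if $C$ is large,
$$\Big|\sum_{|\varepsilon_i|>u}\varepsilon_iv(x_i)\Big|\le C\sqrt\lambda\,\|v\|_*\qquad\text{for all }u>0,\ v\in\mathcal H.\tag{14}$$
The rest of the proof is deterministic.

*Step 3: improving the bound.* Fix $\Delta>0$ with $\bar u:=t+3\Delta\le u_1$, and let $\lambda\le Y\le CZ$. We claim that
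$$\sup_{t\le u\le\bar u}\|e_u\|_*^2\le Y\quad\Longrightarrow\quad\sup_{t\le u\le t+\Delta}\|e_u\|_*^2\le C\big(\lambda+N^{-2\kappa}Y\big).\tag{15}$$

Assume the left-hand side, and put $\rho:=C\sqrt{Y\lambda/N}\le CN^{-1/8}$. By (11), (13) and Proposition 1(iii), for a suitable constant in $\rho$ we have $\|e_u\|_\infty\le\rho$ on $[t,\bar u]$, and $\|s_k-f\|_\infty\le\rho$ whenever $\bar t_k\in[t,\bar u]$. An index in $I(u)\setminus I(\bar u)$ is selected at a step $k$ with $u<\bar t_k\le\bar u$. Consequently
$$|\varepsilon_i|\ge u-\rho\quad\text{and}\quad|r_i|\ge u-2\rho\qquad\text{for }i\in I(u)\setminus I(\bar u).\tag{16}$$

We remove the contribution of the earlier indices by setting
$$\tilde R(u):=R(u)-\sum_{i\in I(\bar u)}(u^2-\varepsilon_i^2)_+,\qquad t\le u\le t+2\Delta .$$
By (10) and (13), $c\|e_u\|_*^2\le\tilde R(u)\le CZ$. Each index with a nonzero term in the subtracted sum contributes at least $\bar u^2-u^2\ge c$ to $R(\bar u)$, so there are at most $CZ$ of them. Hence (12) gives
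$$-\tilde R'(u)\le CZ-2t\,w(u).\tag{17}$$

We now bound $\tilde R$ in terms of $w$. The stopping rule gives
$$\Phi(u)=\sum_{i=1}^N(r_i^2-u^2)_+-\sum_{i\in I(u)}(u^2-r_i^2)_++\lambda\|\hat s_u\|_{\mathcal H}^2 .$$
By convexity of $r\mapsto(r^2-u^2)_+$, it follows that
$$R(u)\le\sum_{i\in I(u)}(u^2-r_i^2)_++2\sum_{|\varepsilon_i|>u}\varepsilon_ie_u(x_i)+\lambda\|f\|_{\mathcal H}^2 .$$
The first sum has at most $w(u)$ nonzero terms. A term with $i\notin I(\bar u)$ is at most $4u\rho$, by (16). A term with $i\in I(\bar u)$ exceeds $(u^2-\varepsilon_i^2)_+$ by at most $2u\rho$. With (14) we get
$$\tilde R\le4u\rho\,w+C\sqrt{\lambda\tilde R}+C\lambda,\qquad\text{and so}\qquad\tilde R\le C\rho\,w+C\lambda .$$

Inserting this in (17) yields
$$-\tilde R'\le-\frac c\rho\tilde R+C\Big(Z+\frac\lambda\rho\Big).$$
Integrate downwards from $t+2\Delta$ with the factor $e^{-cu/\rho}$, and add the jumps. For $u\le t+\Delta$ this gives
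$$\tilde R(u)\le CZe^{-c\Delta/\rho}+C(\rho Z+\lambda)+\bar u^2\gamma .$$
The first term tends to zero, and $\rho Z=C\sqrt{Y\lambda}\,N^{-2\kappa}\le CYN^{-2\kappa}$. This proves (15).

By Steps 1 and 2, the left-hand side of (15) holds with $\bar u=u_1$ and $Y=CZ$. After $\lceil1/(4\kappa)\rceil$ applications of (15) we reach $\|e_t\|_*^2\le C\lambda$. ∎

For Gaussian noise this is the classical minimax rate [17]. It holds for every fixed tolerance, so the limiting fraction of retained points can be made arbitrarily small, at the cost of the constant. The restriction $\tau>3d/2$ comes from Step 1, and we do not know whether it is necessary.

### 4.2 The case of bounded noise

If the noise has sharp edges, its extreme values are the most informative ones. The next theorem shows that the algorithm exploits this when the tolerance equals the noise bound. Neither (N) nor symmetry of $p$ is required.

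**Theorem 9.** *Assume (S). Let $p$ vanish outside $[-t^*,t^*]$, where $0<t^*<\infty$, and lie between two positive constants inside. Let $\lambda\asymp N^{d/(4\tau+d)}$ and $M>0$. Then, for large $N$ and uniformly over $\|f\|_{\mathcal H}\le M$,*
$$\mathbb E\,\|\hat s_{t^*}-f\|_{L_2(\Omega)}^2\le CN^{-4\tau/(4\tau+d)},\qquad \mathbb E\,n(t^*)\le CN^{(2\tau+d)/(4\tau+d)} .$$
*In contrast, every approximant $\tilde s$ that depends linearly on $(y_1,\dots,y_N)$ satisfies*
$$\sup_{\|f\|_{\mathcal H}\le M}\mathbb E\,\|\tilde s-f\|_{L_2(\Omega)}^2\ge cN^{-2\tau/(2\tau+d)} .$$

*Proof.* After scaling the data we may assume $t^*=1$. Write $I=I(1)$, $n=n(1)$ and $e=e_1$. Put $\eta:=\sqrt{\lambda/N}$, so that $\lambda=N\eta^2\asymp\eta^{-a}$. By (10), Proposition 1(i) and (9),
$$\lambda\|e\|_{\mathcal H}^2+\sum_{i\in I}(1-|\varepsilon_i|)\le R(1)\le C\lambda+C(n/\lambda)^a.\tag{18}$$

*The number of points.* Chernoff's bound at dyadic values of $z$ shows that, outside an event of probability at most $Ce^{-\lambda}\log N$,
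$$\#\{i:1-|\varepsilon_i|\le z\}\le C_1Nz\qquad\text{for all }z\ge\eta .$$
Write $n=\xi N\eta$ and suppose that $\xi\ge2C_1$. Taking $z=n/(2C_1N)$, we see that at least $n/2$ selected indices have $1-|\varepsilon_i|>z$. Then (18) gives
$$\xi^2\lambda/(4C_1)\le C\lambda(1+\xi^a),$$
so $\xi\le C$. In either case $n\le CN\eta$. By (18) again,
$$\|e\|_{\mathcal H}\le C_2,\qquad\sum_{i\in I}(1-|\varepsilon_i|)\le C\lambda .\tag{19}$$

*The error.* Let $z$ range over the numbers $2^j\eta\le\frac12$ with $j\ge0$. For each $z$, fix a $z$-net in the uniform norm of the ball of radius $C_2$ in $\mathcal H$, with at most $\exp(Cz^{-2a})$ elements. For $v$ in this net put
$$U_v:=\{i:|v(x_i)|>3z\},\qquad X_v:=\#\{i\in U_v:\ 1-2z<-\varepsilon_i\operatorname{sgn}v(x_i)\le1-z\}.$$
The variable $X_v$ is a sum of independent indicators with mean at least $cz|U_v|$, so $\mathbb Ee^{-X_v}\le e^{-cz|U_v|/2}$. By Markov's inequality and a union bound, outside a further event of probability at most $Ce^{-\lambda}\log N$,
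$$z|U_v|\le C\big(X_v+z^{-2a}+\lambda\big)\qquad\text{for all }z\text{ and }v.$$

Choose $v$ with $\|e-v\|_\infty\le z$. Then $U_v$ contains every $i$ with $|e(x_i)|>4z$. For an index counted by $X_v$, the value $e(x_i)$ has the sign of $v(x_i)$ and modulus above $2z$. Hence $|r_i|>1$, and the index belongs to $I$. It follows that
$$z^2\,\#\{i:|e(x_i)|>4z\}\le Cz\,\#\{i\in I:z\le1-|\varepsilon_i|<2z\}+Cz^{1-2a}+Cz\lambda .$$
We sum over $z$. The first terms add up to at most $C\lambda$ by (19). So do the remaining ones, since $z^{1-2a}\le z^{-a}$ and $\eta^{-a}\le C\lambda$. Therefore
$$\sum_i\min(e(x_i)^2,1)\le16N\eta^2+64\sum_zz^2\,\#\{i:|e(x_i)|>4z\}\le C\lambda .$$
By (19), $\|e\|_\infty\le C$, so $\|e\|_*^2\le C\lambda$. Now (9) gives $\|e\|_{L_2}^2\le C\eta^2$.

On the exceptional events, $n\le N$ and (18) gives $\|e\|_{\mathcal H}^2\le CN$. Their contribution to both expectations is therefore negligible.

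*Linear methods.* This is the usual Bayes risk argument. Let $k\asymp N^{d/(2\tau+d)}$. Among $2k$ disjoint cubes in $\Omega$ of side comparable to $k^{-1/d}$, choose $k$ that each contain at most $N/k$ data points. Place on them scaled copies $\varphi_j$ of a smooth bump, of height $ck^{-\tau/d}$. For small $c$, all sums $\sum_j\pm\varphi_j$ have norm at most $M$.

Draw the signs independently and uniformly. The average risk of a linear method depends only on the first two moments of the signs and of the noise, so both may be replaced by Gaussian variables. The risk is then at least the Bayes risk
$$\sum_{j=1}^k\frac{\|\varphi_j\|_{L_2}^2}{1+\sigma^{-2}\sum_i\varphi_j(x_i)^2}\ge ck^{-2\tau/d}.\qquad∎$$

The lower bound applies to the full regularized interpolant with any deterministic regularization parameter, and to $P$-greedy models of prescribed size. The greedy rate is the rate of linear methods for functions of twice the smoothness. We do not claim that it is optimal among nonlinear methods. Estimators designed for noise with a sharp edge can be faster; see [10] for univariate Hölder classes.

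## 5. An example

Let $\varepsilon+1$ have density $\frac13e^{-y/2}$ for $y\ge0$ and $\frac13e^{y}$ for $y<0$. Then $\varepsilon$ is centered, has variance $5$, and satisfies (N) with $t^*=\infty$. Put $v=b(t)+1$. As long as $|v|\le t$, the equation $\Psi(t,b(t))=0$ reads
$$2(t+2)e^{-(v+t)/2}=(t+1)e^{v-t}.$$
Its solution satisfies $|v|\le t$ for $t\ge2$, and so
$$b(t)=\frac t3-1+\frac23\log\frac{2t+4}{t+1},\qquad\theta(t)=\frac23e^{-(v+t)/2}+\frac13e^{v-t},\qquad t\ge2 .$$
For $t=5$ this gives $b\approx1.23$ and $\theta\approx0.039$. Under the hypotheses of Theorem 5, the algorithm thus keeps about $3.9\%$ of the points in the limit, and it overestimates $f$ by more than half a standard deviation of the noise. The offset does not depend on the kernel or on $\lambda$, and it grows without bound as the tolerance increases.

## Appendix. Proof of Proposition 7

Let $\mathcal P$ be the set of pairs $(u,v)$ with $0<u\le N$ and $\lambda\|v\|_{\mathcal H}^2\le\sqrt N$, with the distance $|u-u'|+\|v-v'\|_\infty$. Put $\mu^\pm:=\mathbb E\,n^\pm$. Since $p$ is even and unimodal,
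$$\mu^+(u,v)-\mu^-(u,v)=\sum_i\big[\mathbb P(|\varepsilon-v(x_i)|>u)-\mathbb P(|\varepsilon|>u)\big]\ge0 .\tag{20}$$
If $(u,v)$ moves by at most $\eta$, the $i$-th indicator in $n^\pm$ can change only when $\varepsilon_i$ is within $\eta$ of one of the four points $\pm u$ and $v(x_i)\pm u$. This event has probability at most $C\eta$.

Let $\eta_j:=2^{-j}N^{-1/4}$ and $H_j:=4^{aj}\lambda$. Since $(N/\lambda)^a\asymp\lambda$, the set $\mathcal P$ has an $\eta_j$-net $\mathcal P_j$ with at most $\exp(CH_j)$ elements. Let $j^*$ be the last index with $H_j\le N\eta_j$, so that $N\eta_{j^*}\le CH_{j^*}$.

By Bernstein's inequality [5], a sum of independent variables bounded by one, with total variance at most $V$, deviates from its mean by more than $C(\sqrt{Vx}+x)$ with probability at most $2e^{-x}$. We take $x$ to be a large multiple of $H_j$ and use a union bound. With probability tending to one, the following statements all hold.

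1. On $\mathcal P_0$ we have $|n^\pm-\mu^\pm|\le C(\sqrt{\mu^\pm\lambda}+\lambda)$.
2. For $1\le j\le j^*$, the values of $n^\pm-\mu^\pm$ at points of $\mathcal P_j$ and $\mathcal P_{j-1}$ at distance at most $3\eta_j$ differ by at most $C\sqrt{N\eta_jH_j}$.
3. For each point of $\mathcal P_{j^*}$, at most $CN\eta_{j^*}$ of the $\varepsilon_i$ are within $\eta_{j^*}$ of the corresponding four points.

Approximate an arbitrary element of $\mathcal P$ successively in these nets. The numbers
$$\sqrt{N\eta_jH_j}=2^{-j(1/2-a)}(N^{3/4}\lambda)^{1/2}$$
form a convergent geometric series, because $a<\frac12$. The last approximation error is at most $CN\eta_{j^*}\le C\sqrt{N\eta_{j^*}H_{j^*}}$. Passing to $\mathcal P_0$ changes $\mu^\pm$ by at most $CN^{3/4}$. Hence, on all of $\mathcal P$,
$$|n^\pm-\mu^\pm|\le C\sqrt{(\mu^\pm+N^{3/4})\lambda}.$$
If $n^+\le C_0N^{3/4}$, this forces $\mu^+\le CN^{3/4}$, and by (20) the same bound holds for $\mu^-$. Using (20) once more,
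$$n^--n^+\le|n^--\mu^-|+|n^+-\mu^+|\le C(N^{3/4}\lambda)^{1/2}.\qquad∎$$
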